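\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}

\begin{document}

\title{Zero-Freeness under Pinnings and Strong Spatial Mixing on Arbitrary Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gamarnik proved that if Barvinok's interpolation method is valid for a self-reducible family of $n$-node graphs, then Strong Spatial Mixing (SSM) holds at distances $\omega(\log n)$, uniformly over all sets of nodes. He conjectured that the distance need not depend on $n$. We determine the correct distance for spin systems with a fixed number of colors whose interpolated partition functions, under every pinning, have no zeros in a fixed domain containing $0$ and $1$. Hard constraints are allowed, and neither the degrees nor the weights need be bounded.

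Under this assumption, boundary conditions at distance $R$ change the probability of any coloring of a set $S$ by at most $C\theta^R\min\{\Delta,1+\log|S|\}$, where $\Delta$ is the largest degree in $S$ and $\theta<1$. Thus exponential SSM holds for single nodes in all graphs, and uniformly over all sets in bounded degree graphs. In general, uniformity over all sets holds at distances $O(\log\log n)$. When the domain is a disc, Ising models on forests show that this distance is optimal, including its leading constant. For the interpolation of edge weights we also prove that the sum of the influences of all distant nodes decays exponentially. The proofs rest on a quantitative bound of Bloch--Cartan type for zero-free holomorphic functions that sum to one and are positive on a real interval.
\end{abstract}

\section{Introduction}

Two general techniques are available for approximating the partition function of a spin system deterministically. The correlation decay method of Bandyopadhyay and Gamarnik~\cite{BG08} and Weitz~\cite{Wei06} uses the fact that the color of a node depends only weakly on the colors of distant nodes. The interpolation method of Barvinok~\cite{Bar16}, made polynomial time on bounded degree graphs by Patel and Regts~\cite{PR17}, writes the partition function as the value at $z=1$ of a polynomial $Z(z)$ which is trivial at $z=0$. It requires $Z$ to have no zeros in a complex domain joining these two points. On lattices, suitable forms of the two underlying properties are equivalent by the work of Dobrushin and Shlosman~\cite{DS87}, whose arguments use the polynomial growth of balls.

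For general graphs, Gamarnik~\cite{Gam23} showed that the validity of the interpolation method under all pinnings, that is, after the colors of any set of nodes are prescribed, implies an asymptotic form of Strong Spatial Mixing (SSM). In a graph with $n$ nodes, the probability of any coloring of any set $S$ changes by $o(1)$ when the boundary condition at distance $\omega(\log n)$ from $S$ is changed. His result covers the interpolation of the fugacity in the hard-core model (Type~I) and the interpolation of the edge weights in a general model with $K$ colors (Type~II). It says nothing about graphs of logarithmic diameter, and he conjectured that SSM holds with a decay function that depends neither on the graph nor on $S$. A related result for two-point correlations of quantum systems is due to Harrow, Mehraban and Soleimanifar~\cite{HMS20}.

Several cases of the conjecture have since been proved when $S$ is a single node. Regts~\cite{Reg23} derived exponential SSM from zero-freeness for the hard-core model on hereditary classes of bounded degree graphs. His idea was to regard a marginal probability as a holomorphic function of $z$. With two colors this function omits the values $0$ and $1$, so Montel's theorem bounds it. For more colors he relied on multivariate zero-freeness instead, and obtained SSM on graphs of degree at most $\Delta$ when all edge weights are within a distance of order $1/\Delta$ from one. Shao and Ye~\cite{SY24} extended the Montel argument to all two-spin systems and to zero-free regions of any shape, for families closed under forming self-avoiding walk trees; their theorem needs no degree bound. Shao and Shi~\cite{SS25} carried the scheme to edge-deletion ratios and to several particular models, among them the random cluster, Potts and Holant models. In the opposite direction, zero-freeness has been derived from strong forms of correlation decay in~\cite{PRR26} and~\cite{SS26}. To our knowledge two questions remained open. Does univariate zero-freeness imply SSM for general models with three or more colors? And at which distance does it imply SSM uniformly in $S$?

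We answer both. We assume only that the number of colors is fixed and that all pinned partition functions, of Type~I or Type~II, have no zeros in a fixed domain $U$ containing $0$ and $1$. Section~\ref{sec:main} compares this assumption with the one in~\cite{Gam23}. Our main result, Corollary~\ref{coro:ssm}, is that boundary conditions at distance $R$ change the probability of any coloring of $S$ by at most
\[
C\theta^R\min\{\Delta_S,\,1+\log|S|\},
\]
and change the law on $S$ by at most $C\theta^R\sqrt{|S|}$ in total variation. Here $\Delta_S$ is the largest degree in $S$, and $\theta<1$ is any number larger than a conformal invariant $\theta_U$ of the domain. Under our assumption, Gamarnik's conjecture therefore holds for sets of bounded size in all graphs, and for all sets in bounded degree graphs. For all sets in all graphs, the distance $\omega(\log n)$ can be replaced by
\[
(1+\epsilon)\frac{\log\log n}{\log(1/\theta_U)},\qquad\text{for any fixed }\epsilon>0.
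\]
Theorem~\ref{thm:lower} shows that for the Type~II interpolation and every disc $U$ centered at $0$, the factor $1+\epsilon$ cannot be replaced by $1-\epsilon$. So the conjecture, read with our assumption, fails when neither the sets nor the degrees are bounded. Finally, Theorem~\ref{thm:sum} shows for the Type~II interpolation that the influences of all nodes beyond distance $R$ add up to at most $C\theta^R$, however many such nodes there are.

The main obstacle is that for $K\ge3$ a marginal need not omit the value $1$, so Montel's theorem does not apply. What is left is a relation $f_1+\cdots+f_K=1$ among zero-free functions, the subject of classical work of Bloch~\cite{Blo26} and Cartan~\cite{Car28}. Such functions can be large if some of them nearly cancel. We combine the Wronskian method of Bloch and Cartan with the positivity of marginals on a real interval, which lets us eliminate one function whenever there is a near cancellation. The resulting bound is quantitative, and this allows us to pass across the real zeros created by pinned neighbors using Levinson's $\log\log$ theorem. We then follow the scheme of~\cite{Reg23,SY24}: after a conformal change of variable, a bounded function whose first Taylor coefficients vanish is small. We apply it to the logarithm of the ratio of two marginals. This gives a relative error bound for one node, Theorem~\ref{thm:main}, from which the optimal dependence on $S$ follows.

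The next section defines the model and the zero-freeness property. Section~\ref{sec:main} states the results and deduces Corollary~\ref{coro:ssm} from Theorem~\ref{thm:main}. Section~\ref{sec:prelim} contains the complex analysis. Theorem~\ref{thm:main} is proved in Section~\ref{sec:proof}, and the other two theorems in Section~\ref{sec:other}.

Our notation is as follows. We write $[K]=\{1,\ldots,K\}$. For a node $v$ or a set of nodes $S$, the sets $B(v,R)$ and $B(S,R)$ consist of the nodes at distance at most $R$ from it, and $\partial B(S,R)=B(S,R)\setminus B(S,R-1)$. The open unit disc is $\D$, and $D_r$ is the closed disc $\{|z|\le r\}$. Logarithms are natural unless a base is shown.

\section{Decorated graphs and the zero-freeness property}

Fix $K\ge2$. Following~\cite{Gam23}, a \emph{decorated graph} $G$ is a finite simple graph $(V,E)$ with a non-zero vector $a^u\in\R_+^K$ at each node and a matrix $A^{(u,v)}\in\R_+^{K\times K}$ at each edge, where $A^{(v,u)}$ is the transpose of $A^{(u,v)}$. Entries may vanish. The Gibbs measure gives a coloring $\phi:V\to[K]$ probability proportional to
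\[
\prod_{u\in V}a^u_{\phi(u)}\prod_{(u,v)\in E}A^{(u,v)}_{\phi(u),\phi(v)} .
\]

\subsection{Examples}

In the \emph{hard-core model}, $K=2$ and $a^u=(1,\lambda_u)$ with $\lambda_u>0$. Every edge has $A_{2,2}=0$ and its other entries equal to one, so the nodes of color $2$ form an independent set. For \emph{list-colorings}, $a^u$ is the indicator vector of the list of $u$ and $A_{i,j}=\mathbf 1(i\ne j)$. In the \emph{Ising model} the colors are $\pm1$, and an edge $e$ has $A^e_{x,y}=1+t_exy$ with $|t_e|<1$.

\subsection{Interpolation schemes}

We use the two schemes of~\cite{Gam23}. The \emph{Type~I interpolation} is defined for the hard-core model. It sets $a^u(z)=(1,\lambda_uz)$ and $A^{(u,v)}(z)=A^{(u,v)}$. The \emph{Type~II interpolation} is defined for every decorated graph. We first rescale each $a^u$ to have sum one, and then set
\[
a^u(z)=a^u,\qquad A^{(u,v)}_{i,j}(z)=1+z\big(A^{(u,v)}_{i,j}-1\big).
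\]

A \emph{pinning} is a map $\eta:\Lambda\to[K]$ with $\Lambda\subset V$. Nodes outside $\Lambda$ are \emph{free}. The \emph{state} of a node is its color if it is pinned, and ``free'' otherwise. Two pinnings \emph{agree} on a set if every node of the set has the same state in both. We denote by $\eta+(v,i)$ the pinning which also gives the free node $v$ the color $i$, and we use $+$ in the same way for several nodes. Define
\begin{equation}\label{eq:Z}
Z_\eta(z)=\sum_{\substack{\phi:V\to[K]\\ \phi|_\Lambda=\eta}}\ \prod_{u\notin\Lambda}a^u_{\phi(u)}(z)\prod_{\substack{(u,v)\in E\\ \{u,v\}\not\subset\Lambda}}A^{(u,v)}_{\phi(u),\phi(v)}(z).
\end{equation}
As in~\cite{SS26}, factors that involve only pinned nodes are left out. In both schemes $Z_\eta$ is a real polynomial which is positive on $[0,1)$, and $Z_\eta(0)=1$.

Throughout, $U\ne\C$ is a simply connected domain containing $0$ and $1$. Every domain containing these two points has such a subdomain. We say that $G$ is \emph{zero-free in $U$}, for the chosen scheme, if
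\[
Z_\eta(z)\ne0\qquad\text{for all $z\in U$ and all pinnings $\eta$.}
\]
Let $\psi:\D\to U$ be the conformal map with $\psi(0)=0$, rotated so that
\[
\theta_U=\psi^{-1}(1)\in(0,1).
\]
For the disc $U=\{|z|<\kappa\}$ we have $\theta_U=1/\kappa$.

\subsection{Interpolated marginals}

Suppose $G$ is zero-free in $U$. Then $Z_\eta(1)>0$, so the terms of~\eqref{eq:Z} at $z=1$ define a probability measure $\mu_\eta$ on the colorings that extend $\eta$. It is the Gibbs measure conditioned on $\eta$ whenever $\eta$ has positive probability. Let $\mu_\eta(S,\sigma)$ be the $\mu_\eta$-probability that $S$ has the coloring $\sigma$, and write $\mu_\eta(v,i)$ for a single node.

For a free node $v$ and a color $i$ put
\[
c^\eta_{v,i}(z)=a^v_i(z)\prod_{u\in\Lambda:\,(v,u)\in E}A^{(v,u)}_{i,\eta(u)}(z),\qquad
Q^\eta_{v,i}=\frac{Z_{\eta+(v,i)}}{Z_\eta},\qquad
P^\eta_{v,i}=c^\eta_{v,i}\,Q^\eta_{v,i}.
\]
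Splitting~\eqref{eq:Z} according to the color of $v$ gives
\begin{equation}\label{eq:sum-one}
\sum_{i\in[K]}P^\eta_{v,i}(z)=1,\qquad P^\eta_{v,i}(1)=\mu_\eta(v,i),
\end{equation}
and also the chain rule $\mu_\eta(\phi)=\mu_\eta(v,\phi(v))\,\mu_{\eta+(v,\phi(v))}(\phi)$. The function $Q^\eta_{v,i}$ is holomorphic and has no zeros in $U$. The polynomial $c^\eta_{v,i}$ either vanishes identically, or has only real zeros and is positive on $(0,1)$. Its zeros may lie in $U$, and we have no bound on their number.

\section{Strong Spatial Mixing. Main results}\label{sec:main}

For a non-empty set $S\subset V$ and an integer $R\ge1$ let
\begin{align*}
\rho_R(G,S)&=\max_{\eta,\eta'}\ \max_{\sigma:S\to[K]}|\mu_\eta(S,\sigma)-\mu_{\eta'}(S,\sigma)|,\\
\rho^{\rm TV}_R(G,S)&=\max_{\eta,\eta'}\ \frac12\sum_{\sigma:S\to[K]}|\mu_\eta(S,\sigma)-\mu_{\eta'}(S,\sigma)|,
\end{align*}
where $\eta,\eta'$ range over pairs of pinnings that agree on $B(S,R-1)$. These include the pairs considered in~\cite{Gam23}, which consist of a common pinning together with two colorings of $\partial B(S,R)$. As in that paper, a family of decorated graphs has the \emph{SSM property} if $\sup_{G,S}\rho_R(G,S)\to0$ as $R\to\infty$. A sequence $G_n$ has the \emph{asymptotic SSM property at distances $R_n$} if $\max_S\rho_{R_n}(G_n,S)\to0$.

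The main technical result bounds the relative error of a marginal.

\begin{theorem}\label{thm:main}
For every $K$, $U$ and $\theta\in(\theta_U,1)$ there is $C=C(K,U,\theta)$ with the following property. Let $G$ be a decorated graph with $K$ colors which is zero-free in $U$ for the Type~I or the Type~II interpolation. Let $R\ge1$, and let the pinnings $\eta,\eta'$ leave $v$ free and agree on $B(v,R-1)$. For a color $i$ put $p=\mu_\eta(v,i)$, $p'=\mu_{\eta'}(v,i)$ and $\bar p=\max\{p,p'\}$. If $\bar p>0$, then
\[
|p-p'|\le C\theta^R\,\bar p\,\min\{\deg(v),\ \log(e/\bar p)\}.
\]
\end{theorem}

Its consequence for arbitrary sets is our main result. Recall that $\Delta_S=\max_{v\in S}\deg(v)$.

\begin{coro}\label{coro:ssm}
For every $K$, $U$ and $\theta\in(\theta_U,1)$ there is $C=C(K,U,\theta)$ such that for every $G$ as in Theorem~\ref{thm:main}, every non-empty $S\subset V$ and every $R\ge1$,
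\begin{align}
\rho_R(G,S)&\le C\theta^R\min\{\Delta_S,\ 1+\log|S|\},\label{eq:point}\\
\rho_R^{\rm TV}(G,S)&\le C\theta^R\sqrt{|S|}.\label{eq:tv}
\end{align}
In particular, for fixed $K$ and $U$:
\begin{enumerate}
\item[(a)] Every family of such graphs with bounded degrees has the SSM property, with an exponential rate.
\item[(b)] For every $\epsilon>0$, every sequence of such graphs $G_n$ on $n$ nodes has the asymptotic SSM property at all distances $R_n\ge(1+\epsilon)\log\log n/\log(1/\theta_U)$.
\end{enumerate}
\end{coro}

For discs, these bounds are optimal up to the replacement of $\theta$ by $\theta_U$ and the value of $C$.

\begin{theorem}\label{thm:lower}
Let $\kappa>1$ and $U=\{|z|<\kappa\}$. Each of the following is attained by Ising models on forests which are zero-free in $U$ for the Type~II interpolation, with two pinnings that are colorings of $\partial B(S,R)$.
\begin{enumerate}
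\item[(a)] For any integers $d,R\ge1$: a set $S$ with $\Delta_S=d$, $|S|=3^d$ and $\rho_R(G,S)\ge\frac18\min\{1,d\kappa^{-R}\}$.
\item[(b)] For any integers $s,R\ge1$: a set $S$ with $|S|=s$ and $\rho^{\rm TV}_R(G,S)\ge c\min\{1,\sqrt s\,\kappa^{-R}\}$, where $c>0$ is an absolute constant.
\item[(c)] For any $\epsilon>0$, all large $n$ and $1\le R\le(1-\epsilon)\log\log n/\log\kappa$: a graph on $n$ nodes and a set $S$ with $\rho_R(G,S)\ge1/8$.
\end{enumerate}
\end{theorem}

On a graph of fast growth, SSM alone does not control the sum of the influences of the distant nodes. For the Type~II interpolation, zero-freeness does.

\begin{theorem}\label{thm:sum}
For every $K$, $U$ and $\theta\in(\theta_U,1)$ there is $C=C(K,U,\theta)$ with the following property. Let $G$ have $K$ colors and be zero-free in $U$ for the Type~II interpolation. Let $R\ge1$, let $\eta$ leave $v$ free, and let $V_1,\ldots,V_N$ be disjoint subsets of $V\setminus B(v,R-1)$. If each pinning $\eta_l$ agrees with $\eta$ outside $V_l$, then for every color $i$,
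\[
\sum_{l=1}^N|\mu_{\eta_l}(v,i)-\mu_\eta(v,i)|\le C\theta^R .
\]
\end{theorem}

Taking $R=1$ and singletons $V_l$ shows that the influence matrix, with entries $\mu_{\eta+(u,j)}(v,i)-\mu_\eta(v,i)$ for free $u\ne v$, has absolute column sums at most $KC$. Thus $G$ is spectrally independent in the sense introduced in~\cite{ALO20}. Chen, Liu and Vigoda~\cite{CLV21} derived spectral independence from multivariate zero-freeness in the external fields.

We add some comments on the assumption. It is known to hold, with $U$ a neighborhood of $[0,1]$, for the hard-core model on bounded degree graphs below the tree threshold~\cite{PR19}, and for colorings with $K\ge11\Delta/6$~\cite{SS26}, following earlier work such as~\cite{LSS19}. We claim no new threshold for these models.

The assumption differs in two ways from that of~\cite{Gam23}. First, for Type~II that paper writes the pinning into the edge matrices before interpolating. We pin after interpolating, as in~\cite{LSS19,Reg23,SS26}, and all our statements about the conjecture refer to this convention.

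Second, \cite{Gam23} assumes that the Taylor polynomial of $\log Z_\eta$ of any degree $m\ge c\log n$ is accurate at $z=1$, for $n$ large. For a family closed under disjoint unions this is equivalent to zero-freeness in a disc of radius larger than one. Indeed, zero-freeness in such a disc gives the accuracy by Barvinok's estimate~\cite{Bar16}. Conversely, suppose the additive error is at most one. Apply this with degrees $m-1$ and $m$ to $\lfloor e^{(m-1)/c}/n\rfloor$ disjoint copies of a pinned graph on $n$ nodes. The $m$-th coefficient of $\log Z_\eta$ is then $O(ne^{-m/c})$ as $m\to\infty$, so $Z_\eta$ has no zeros in $|z|<e^{1/c}$. Our results allow any domain in place of a disc.

We now deduce the corollary from Theorem~\ref{thm:main}.

\begin{proof}[Proof of Corollary~\ref{coro:ssm}]
Let $\eta,\eta'$ agree on $B(S,R-1)$. Pinned nodes of $S$ have the same color in both and can be dropped, so assume that $S=\{v_1,\ldots,v_s\}$ is free. We may also assume $\Delta_S\ge1$, since otherwise the two laws on $S$ coincide. Let $\varepsilon=C\theta^R$, with $C$ from Theorem~\ref{thm:main}. For $\sigma:S\to[K]$ the chain rule gives
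\[
q:=\mu_\eta(S,\sigma)=\prod_{k=1}^sp_k,\qquad q':=\mu_{\eta'}(S,\sigma)=\prod_{k=1}^sp_k',
\]
where $p_k$ and $p_k'$ are the probabilities that $v_k$ has color $\sigma(v_k)$ after $v_1,\ldots,v_{k-1}$ are also pinned according to $\sigma$. The two extended pinnings agree on $B(v_k,R-1)$, so Theorem~\ref{thm:main} applies to every color of $v_k$.

To prove~\eqref{eq:point}, put $\ell=\min\{\Delta_S,\log(es)\}\ge1$. We may assume $\varepsilon\ell\le1/2$, as the bound is trivial otherwise. Since $x\log(e/x)\le x\log(es)+1/s$, the theorem gives $|p-p'|\le\varepsilon(\ell\bar p+1/s)$. Using $\bar p\le p+|p-p'|$ we obtain
\begin{equation}\label{eq:linear}
|p-p'|\le2\varepsilon(\ell p+1/s).
\end{equation}
By symmetry assume $q>q'$, so that all $p_k$ are positive. If $p_k\ge1/2$, we sum~\eqref{eq:linear} over the colors other than $\sigma(v_k)$ and get
\[
|1-p_k'/p_k|\le4\varepsilon\big(\ell(1-p_k)+K/s\big)\le4\varepsilon\big(\ell\log(1/p_k)+K/s\big).
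\]
If $p_k'<p_k<1/2$, the theorem gives $1-p_k'/p_k\le\varepsilon\log(e/p_k)\le3\varepsilon\log(1/p_k)$. Therefore
\[
q-q'\le q\sum_{k=1}^s\max\{0,\,1-p_k'/p_k\}\le4\varepsilon q\big(\ell\log(1/q)+K\big)\le4(K+1)\varepsilon\ell .
\]

To prove~\eqref{eq:tv} we may assume $Ks\varepsilon^2\le1$. For each color the theorem gives
\[
(\sqrt p-\sqrt{p'})^2\le\varepsilon^2\,\bar p\log^2(e/\bar p)\le2\varepsilon^2 .
\]
Hence the sum of $\sqrt{p_kp_k'}$ over the values of $\sigma(v_k)$ is at least $1-K\varepsilon^2$, whatever the colors of $v_1,\ldots,v_{k-1}$ are. Summing over the colors of $v_s,\ldots,v_1$ in this order gives
\[
H:=\sum_\sigma\sqrt{\mu_\eta(S,\sigma)\mu_{\eta'}(S,\sigma)}\ge(1-K\varepsilon^2)^s\ge1-Ks\varepsilon^2 .
\]
By Cauchy--Schwarz the total variation distance is at most $\sqrt{1-H^2}\le\varepsilon\sqrt{2Ks}$.

Part (a) is immediate from~\eqref{eq:point}. For (b), choose $\theta$ so close to $\theta_U$ that $\theta^{R_n}\le(\log n)^{-1-\epsilon/2}$, and use $|S|\le n$.
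\end{proof}

\section{Some preliminary results}\label{sec:prelim}

We begin with a form of the classical minimum modulus estimate.

\begin{lemma}\label{lem:minmod}
Let $r_1\ge0$, $\delta>0$, $r_2=r_1+\delta$ and $r_3=r_1+2\delta\le1$. Let $g_1,\ldots,g_N$ be holomorphic near $D_{r_3}$, with $\max_{D_{r_3}}|g_l|\le e^T$ and $\max_{D_{r_2}}|g_l|\ge e^{-T}$. Then there is $t\in[r_1,r_2]$ such that $|g_l|\ge\exp(-160NT\delta^{-3})$ on the circle $|z|=t$, for all $l$.
\end{lemma}

\begin{proof}
Rescaling so that $r_3=1$ can only increase $\delta$, so assume $r_3=1$. Fix $l$ and put $\Phi=T-\log|g_l|\ge0$. Choose $w\in D_{1-\delta}$ with $\Phi(w)\le2T$. Factoring out the zeros $a$ of $g_l$ in $\D$, with multiplicity, we write $\Phi=h+\sum_a\Gamma(\cdot,a)$. Here $h\ge0$ is harmonic in $\D$, and
\[
\Gamma(z,a)=\log\Big|\frac{1-\bar az}{z-a}\Big|=\frac12\log\Big(1+\frac{(1-|z|^2)(1-|a|^2)}{|z-a|^2}\Big).
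\]
Harnack's inequality gives $h\le4\delta^{-2}h(w)$ on $D_{1-\delta}$. Also
\[
\Gamma(w,a)\ge\frac12\Big(1-\Big|\frac{w-a}{1-\bar aw}\Big|^2\Big)\ge\frac{\delta(1-|a|)}8 .
\]
On $|z|=t$ we have $\Gamma(z,a)\le\frac12\log\big(1+2(1-|a|)(t-|a|)^{-2}\big)$. The integral of this bound over $t\in[r_1,r_2]$ is at most $10(1-|a|)/\delta$. Indeed, if $1-|a|\le\delta/2$, the integrand is at most $4(1-|a|)/\delta^2$. Otherwise the integral is at most $\frac12\int_\R\log(1+2/x^2)\,dx=\pi\sqrt2<5$.

Consequently the average of $\max_{|z|=t}\Phi$ over $t\in[r_1,r_2]$ is at most $80\delta^{-3}\Phi(w)\le160T\delta^{-3}$. Sum over $l$, and choose a $t$ at which the sum does not exceed its average.
\end{proof}

The next lemma takes the place of Montel's theorem. Its qualitative part, the local boundedness, can be extracted from Cartan's work~\cite{Car28}; see~\cite{EXZ26} for a recent account of that theory. The use of logarithmic Wronskians is due to Bloch and Cartan. We need an explicit growth rate which is uniform as some $f_i(0)$ tend to zero, so we give a full proof.

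\begin{lemma}\label{lem:cartan}
For every $K\ge1$ there is $b=b(K)$ with the following property. Let $f_1,\ldots,f_K$ be holomorphic without zeros in $\D$ and positive on $(-1,1)$, and let $f_1+\cdots+f_K=1$. Then
\[
\log|f_i(z)|\le\Big(\frac2{1-|z|}\Big)^{b},\qquad z\in\D,\ i\in[K].
\]
\end{lemma}

\begin{proof}
We use induction on $K$, taking $b(K)$ non-decreasing. The case $K=1$ is trivial. Replacing $f_i(z)$ by $f_i(tz)$ and letting $t\uparrow1$, we may assume that the $f_i$ are holomorphic and without zeros near $D_1$. Let $m(r)=\max_i\max_{D_r}\log^+|f_i|$. In this proof, constants implied by $O(\cdot)$ depend on $K$ only.

Let $r\ge0$ and $\delta>0$, put $r_j=r+j\delta$, and suppose $r_5\le1$. Set $M=m(r_5)$ and $X=\delta^{-1}\log(e+M)\ge5$. We claim that
\begin{equation}\label{eq:claim}
m(r)\le X^{C}\qquad\text{for some }C=C(K)\ge1 .
\end{equation}
The claim implies the lemma. Indeed, let $r\in[0,1)$ maximize $(1-r)^{2C}m(r)$, and take $\delta=(1-r)/10$. Then $M\le4^Cm(r)$. If $m(r)\ge1$, then~\eqref{eq:claim} gives
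\[
(1-r)^Cm(r)\le10^C\log^C\big(e+4^Cm(r)\big)=O\big(\sqrt{m(r)}\big).
\]
So in every case $(1-r)^{2C}m(r)=O(1)$, as required. We prove the claim in four steps.

\medskip\noindent\emph{Step 1. Logarithmic derivatives.}
Suppose first that $|f_i|\le1/2$ on $D_{r_4}$ for some $i$. Then the $K-1$ functions $f_j/(1-f_i)$, $j\ne i$, satisfy the hypotheses on the disc of radius $r_4$. By induction $m(r)\le1+(2/\delta)^{b(K-1)}$, and~\eqref{eq:claim} holds.

Otherwise each function $M-\log|f_i|$, which is non-negative and harmonic on $D_{r_5}$, is at most $M+1$ at some point of $D_{r_4}$. By Harnack's inequality it is at most $4(M+1)\delta^{-2}$ on all of $D_{r_4}$. It is the real part of $M-\log f_i$. The Schwarz integral formula on discs of radius $\delta$ therefore bounds the derivatives of $\log f_i$ of orders $1,\ldots,K$ by $O((M+1)\delta^{-K-2})$ on $D_{r_3}$. The quotients $f_i^{(k)}/f_i$ with $k\le K$ are polynomials in these derivatives, so their moduli are at most $e^{O(X)}$ there.

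For $I\subset[K]$ let $W_I$ be the Wronskian of $(f_i)_{i\in I}$, with $W_\emptyset=1$, and let $L_I=W_I/\prod_{i\in I}f_i$. This is a determinant with entries $f_i^{(k)}/f_i$. Replacing $f_i$ by $\sum_jf_j=1$ does not change $W_{[K]}$, so $f_iL_{[K]}$ is a determinant with entries $0$, $1$ and $f_j^{(k)}/f_j$. Hence there is $T_1$ with $1\le T_1=O(X)$ such that
\begin{equation}\label{eq:upper}
|L_I|\le e^{T_1}\quad\text{and}\quad|f_iL_{[K]}|\le e^{T_1}\qquad\text{on $D_{r_3}$, for all $I$ and $i$.}
\end{equation}

\medskip\noindent\emph{Step 2. The case of a Wronskian which is not small.}
Define $Y_k=160K\delta^{-3}T_k$ and $T_{k+1}=20Y_k$. For $k\le K$ these numbers are $X^{O(1)}$. Call a non-empty set $I$ \emph{degenerate} if $|L_I|<e^{-T_{|I|}}$ throughout $D_{r_2}$. Singletons are not degenerate, because $L_{\{i\}}=1$.

If $[K]$ is not degenerate, Lemma~\ref{lem:minmod} gives a circle of radius $t\in[r_1,r_2]$ on which $|L_{[K]}|\ge e^{-Y_K}$. By~\eqref{eq:upper} and the maximum principle, $m(r)\le T_1+Y_K$, and~\eqref{eq:claim} holds.

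\medskip\noindent\emph{Step 3. An approximate linear relation.}
Otherwise choose a minimal degenerate set $I$. Relabel so that $I=[k]$, where $k\ge2$, and put $Y=Y_{k-1}$. By minimality, Lemma~\ref{lem:minmod} and~\eqref{eq:upper}, there is $t\in[r_1,r_2]$ such that on the circle $|z|=t$,
\begin{equation}\label{eq:circle}
|L_I|\le e^{-20Y},\qquad e^{-Y}\le|L_{I\setminus\{i\}}|\le e^Y\quad(i\in I).
\end{equation}
Let $\gamma_i=(-1)^{k-i}W_{I\setminus\{i\}}/W_{I\setminus\{k\}}$. Expanding a determinant with a repeated row gives $\sum_{i\in I}\gamma_if_i=0$. On the circle,
\begin{equation}\label{eq:comparable}
|\gamma_if_i/f_k|=|L_{I\setminus\{i\}}/L_{I\setminus\{k\}}|\in[e^{-2Y},e^{2Y}].
\end{equation}
Jacobi's identity for Wronskians states that $W(W(F,f),W(F,g))=W(F)\,W(F,f,g)$ for any tuple of functions $F$ and any functions $f,g$. For $i<k$ it yields
\[
\frac{\gamma_i'}{\gamma_i}=\pm\frac{W_IW_{I\setminus\{i,k\}}}{W_{I\setminus\{i\}}W_{I\setminus\{k\}}}=\pm\frac{L_IL_{I\setminus\{i,k\}}}{L_{I\setminus\{i\}}L_{I\setminus\{k\}}},
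\]
while $\gamma_k=1$. By~\eqref{eq:upper} and~\eqref{eq:circle}, $|\gamma_i'/\gamma_i|\le e^{-17Y}$ on the circle.

Put $\beta_i=\gamma_i(t)$. These numbers are real and non-zero. Integrating along the circle shows that $|\beta_i/\gamma_i(z)-1|\le e^{-16Y}$ there. Let $H=\sum_{i\in I}\beta_if_i$, so that $H=\sum_{i\in I}(\beta_i-\gamma_i)f_i$. By~\eqref{eq:comparable}, on the circle we have $|H|\le Ke^{-14Y}|f_k|$ and $|\beta_jf_j|\ge\frac12e^{-2Y}|f_k|$ for $j\in I$. Since $Y\ge160K$ and $H/f_j$ is holomorphic, the maximum principle gives
\begin{equation}\label{eq:relation}
|H|\le\tfrac12|\beta_jf_j|\qquad\text{on $D_t$, for every }j\in I .
\end{equation}

\medskip\noindent\emph{Step 4. Elimination of one function.}
All $f_j(0)$ are positive, so~\eqref{eq:relation} at $z=0$ shows that both signs occur among the $\beta_j$. Put $\beta_j=0$ for $j\notin I$, and fix $i\in[K]$. Multiplying all $\beta_j$, and hence $H$, by a non-zero real number preserves~\eqref{eq:relation}. We may thus assume that $\beta_i\ge0$ and $\min_j\beta_j=-1$. Choose $l$ with $\beta_l>0$ and define
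\[
\tilde f_l=(1+\beta_l)f_l-H,\qquad\tilde f_j=(1+\beta_j)f_j\quad(j\ne l).
\]
These functions sum to one. By~\eqref{eq:relation}, $\re(\tilde f_l/f_l)\ge1$ on $D_t$, and $\tilde f_l$ is real on $(-t,t)$. At least one $\tilde f_j$ vanishes identically. Those that do not have no zeros in $D_t$ and are positive on $(-t,t)$. Moreover $|f_i|\le|\tilde f_i|$ on $D_t$. Since $t\ge r+\delta$, the induction hypothesis on the disc of radius $t$ gives $\log|f_i|\le(2/\delta)^{b(K-1)}$ on $D_r$. As $i$ was arbitrary, \eqref{eq:claim} follows.
\end{proof}

Finally, we quote Levinson's $\log\log$ theorem.

\begin{theorem}[\cite{Lev40}; see also \cite{Dom58}]\label{thm:levinson}
Let $N:(0,\epsilon)\to[e,\infty)$ be non-increasing with $\int_0^\epsilon\log\log N(y)\,dy<\infty$. Consider the functions $f$ which are holomorphic in the square $|\re z|<\epsilon$, $|\im z|<\epsilon$ and satisfy $|f(z)|\le N(|\im z|)$ for non-real $z$. These functions are uniformly bounded on each compact subset of the square.
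\end{theorem}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

In this section $G$ has $K$ colors and is zero-free in $U$. We first bound the interpolated marginals.

\begin{lemma}\label{lem:bounded}
For every compact set $U_0\subset U$ there is $M=M(K,U,U_0)$ such that $|P^\eta_{v,i}|\le M$ on $U_0$, for all pinnings $\eta$, free nodes $v$ and colors $i$.
\end{lemma}

\begin{proof}
Write $P_i=P^\eta_{v,i}$, and discard the colors for which $P_i$ vanishes identically. Let $\tilde U$ be the union of $U$ and its reflection in the real axis. It is a domain, and the real polynomials~\eqref{eq:Z} have no zeros in it. So the $P_i$ are holomorphic in $\tilde U$. Let
\[
\Omega=\tilde U\setminus\big((-\infty,0]\cup[1,\infty)\big).
\]
The $P_i$ have no zeros in $\Omega$, are positive on $\Omega\cap\R$, and sum to one by~\eqref{eq:sum-one}.

The open set $\Omega$ is connected. Indeed, a path in $\tilde U$ between two points of the upper half plane can be folded into the closed upper half plane and then raised slightly. Hence the upper and the lower part of $\tilde U$ are connected, and they are joined through the non-empty set $\tilde U\cap(0,1)$.

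Fix $t_0\in\Omega\cap\R$. Let $\omega:\D\to\Omega$ be the universal covering map with $\omega(0)=t_0$ and $\omega'(0)>0$. By uniqueness it commutes with conjugation, so it maps $(-1,1)$ into $\Omega\cap\R$. Lemma~\ref{lem:cartan} therefore applies to the functions $P_i\circ\omega$. Let $d_\Omega$ be the hyperbolic distance in $\Omega$. Each $z\in\Omega$ has a preimage $\zeta$ with $\log\frac{1+|\zeta|}{1-|\zeta|}=d_\Omega(t_0,z)$, and so
\begin{equation}\label{eq:hyp}
\log|P_i(z)|\le2^b\exp\big(b\,d_\Omega(t_0,z)\big).
\end{equation}
This is a locally uniform bound in $\Omega$.

Now let $x_0\in\tilde U$ be real. Choose $\epsilon>0$ such that the closed square of side $4\epsilon$ centered at $x_0$ lies in $\tilde U$. Suppose $|\re z-x_0|\le\epsilon$ and $0<|\im z|\le\epsilon$. The open disc of radius $|\im z|$ about $z$ lies in $\Omega$, so the hyperbolic density at $z$ is at most $2/|\im z|$. Moving vertically to height $\pm\epsilon$ gives $d_\Omega(t_0,z)\le C_1+2\log(\epsilon/|\im z|)$, where $C_1$ does not depend on $z$. By~\eqref{eq:hyp},
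\[
\log|P_i(z)|\le C_2|\im z|^{-2b},
\]
with $C_2$ depending only on $K$, $U$ and $x_0$. Theorem~\ref{thm:levinson} bounds $P_i$ on a fixed neighborhood of $x_0$ in terms of the same data. The lemma follows by compactness.
\end{proof}

The next lemma is the locality of Taylor coefficients, which appears in various forms in~\cite{PR17,Gam23,Reg23}. We include a short proof for our normalization. Since $Q^\eta_{v,i}(0)=1$, the logarithm of $Q^\eta_{v,i}$ is a power series without a constant term.

\begin{lemma}\label{lem:local}
Fix $v$ and $i$, and let $\eta$ range over the pinnings that leave $v$ free. The coefficient of $z^k$ in $\log Q^\eta_{v,i}$ depends only on the states of the nodes in $B(v,k+1)$. For the Type~II interpolation it is a sum of terms each depending on the states of at most $k$ nodes, all of which lie in $B(v,k)$.
\end{lemma}

\begin{proof}
\emph{Type I interpolation.} Call a node available if it is free and has no neighbor pinned to color $2$. Then $Z_\eta$ is the independence polynomial of the subgraph induced by the available nodes. Give each node $u$ its own variable $z_u$, and consider a monomial of degree $k$ whose variables are indexed by $F\subset V$. Its coefficient in $\log Z_\eta$ is unchanged if the other variables are set to zero. It thus depends only on which nodes of $F$ are available. It vanishes unless $F$ induces a connected subgraph, because the partition function factorizes over components.

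Pinning $v$ changes availability only in $B(v,1)$. So only connected sets $F$ that meet $B(v,1)$ contribute to $\log Z_{\eta+(v,i)}-\log Z_\eta$. Such a set has at most $k$ nodes and lies in $B(v,k)$. The availability of its nodes is determined by the states in $B(v,k+1)$.

\emph{Type II interpolation.} Give each edge $e$ its own variable $z_e$, and consider a monomial of degree $k$ whose variables are indexed by $F\subset E$. Setting the other variables to zero deletes the other edges, and each node not incident to $F$ then contributes the factor one. As before, the coefficient in $\log Z_\eta$ depends only on the states of the endpoints of $F$, and vanishes unless $F$ is connected. Only sets $F$ with $v$ as an endpoint contribute to $\log Z_{\eta+(v,i)}-\log Z_\eta$. Such a connected set has at most $k$ other endpoints, and they lie in $B(v,k)$.
\end{proof}

From now on fix $\theta\in(\theta_U,1)$, and put $t_1=\theta_U/\theta$ and $t_2=(1+t_1)/2$. Then $\theta_U<t_1<t_2<1$. Let $M\ge1$ be the bound of Lemma~\ref{lem:bounded} on $\psi(D_{t_2})$. The letter $C$ denotes constants that depend only on $K,U,\theta$ and may change from line to line.

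\begin{lemma}\label{lem:ratio}
Let $R\ge2$, and let $\eta,\eta'$ leave $v$ free and agree on $B(v,R-1)$. If $z_0\in\{0,1\}$ and $c^\eta_{v,i}(z_0)>0$, then
\[
\bigg|\log\frac{Q^\eta_{v,i}(1)}{Q^{\eta'}_{v,i}(1)}\bigg|\le C\theta^R\bigg(1+\log\frac1{P^\eta_{v,i}(z_0)}+\log\frac1{P^{\eta'}_{v,i}(z_0)}\bigg).
\]
\end{lemma}

\begin{proof}
We drop the subscripts $v,i$. Since $R\ge2$ we have $c^\eta=c^{\eta'}$, and both $P^\eta(z_0)$ and $P^{\eta'}(z_0)$ lie in $(0,1]$. The function $(Q^\eta/Q^{\eta'})\circ\psi$ is holomorphic and has no zeros in $\D$, so it has a holomorphic logarithm $g$ with $g(0)=0$. By Lemma~\ref{lem:local}, $g$ vanishes to order at least $R-1$ at $0$.

The functions $\Phi=\log M-\log|P^\eta\circ\psi|$ and $\Phi'=\log M-\log|P^{\eta'}\circ\psi|$ are superharmonic in $\D$ and non-negative on $D_{t_2}$. Away from the finitely many zeros of $c^\eta\circ\psi$ we have $\re g=\Phi'-\Phi$. Let $w=\psi^{-1}(z_0)\in\{0,\theta_U\}$, and let $\langle\cdot\rangle$ denote the mean over the circle of radius $t_2$. A superharmonic function dominates its Poisson integral, and the Poisson kernel at $w$ is at least $(t_2-\theta_U)/(t_2+\theta_U)$. Hence
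\[
\langle|\re g|\rangle\le\langle\Phi+\Phi'\rangle\le C\big(\Phi(w)+\Phi'(w)\big).
\]
As $g(0)=0$, the Schwarz integral formula gives $|g|\le\frac{t_2+t_1}{t_2-t_1}\langle|\re g|\rangle$ on $D_{t_1}$. By the Schwarz lemma,
\[
|g(\theta_U)|\le(\theta_U/t_1)^{R-1}\max_{D_{t_1}}|g|\le C\theta^{R-1}\big(\Phi(w)+\Phi'(w)\big).
\]
It remains to note that $\re g(\theta_U)=\log(Q^\eta(1)/Q^{\eta'}(1))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $v$ is isolated, then $p=p'$. Otherwise the minimum in the statement is at least one. Since $|p-p'|\le\bar p$, we may then assume $R\ge3$. We have $c^\eta_{v,i}=c^{\eta'}_{v,i}$, so $\bar p>0$ implies that $p$ and $p'$ are both positive. Put
\[
x=|\log(p/p')|=\big|\log\big(Q^\eta_{v,i}(1)/Q^{\eta'}_{v,i}(1)\big)\big| .
\]
Then $|p-p'|=\bar p(1-e^{-x})\le\bar p\min\{1,x\}$. We bound $x$ in two ways.

First, Lemma~\ref{lem:ratio} with $z_0=1$ gives $x\le\varepsilon(1+2\log(1/\bar p)+x)$, where $\varepsilon=C\theta^R$. If $\varepsilon\le1/2$, it follows that $\min\{1,x\}\le4\varepsilon\log(e/\bar p)$. If $\varepsilon>1/2$, this inequality is trivial. This proves the bound with $\log(e/\bar p)$.

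For the bound with $\deg(v)$, let $u_1,\ldots,u_d$ be the free neighbors of $v$, which are the same for $\eta$ and $\eta'$. Let $\xi$ pin each $u_l$ to a color $j_l$ with $a^{u_l}_{j_l}(0)\ge1/K$. For Type~I this is the color $1$. In both schemes, every pinning $\tau$ that leaves $u_l$ free satisfies
\begin{equation}\label{eq:default}
P^\tau_{u_l,j_l}(0)=c^\tau_{u_l,j_l}(0)\ge1/K .
\end{equation}
Let $\xi_l$ be the restriction of $\xi$ to $u_1,\ldots,u_{l-1}$. Telescoping gives
\[
Q^\eta_{v,i}=Q^{\eta+\xi}_{v,i}\ \prod_{l=1}^d\frac{Q^{\eta+\xi_l}_{u_l,j_l}}{Q^{\eta+(v,i)+\xi_l}_{u_l,j_l}},
\]
and likewise for $\eta'$. All neighbors of $v$ are pinned in $\eta+\xi$, so $Q^{\eta+\xi}_{v,i}=1/\sum_jc^{\eta+\xi}_{v,j}$. This factor is the same for $\eta'$. In each of the other $2d$ factors, the pinnings built from $\eta$ and from $\eta'$ agree on $B(u_l,R-2)$. Apply Lemma~\ref{lem:ratio} at $u_l$, with $R-1$ in place of $R$ and with $z_0=0$. By~\eqref{eq:default}, the logarithm of each such factor at $z=1$ changes by at most $C\theta^{R-1}(1+2\log K)$ when $\eta$ is replaced by $\eta'$. Hence $x\le C\theta^R\deg(v)$.
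\end{proof}

\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:sum}}\label{sec:other}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Consider the tree formed by $d$ paths, each with $R$ edges, that start at a common center. The colors are $\pm1$ and $A^e_{x,y}=1+t_exy$. Here $t_e=1/(2\kappa)$ for the edges at the center, and $t_e=1/\kappa$ for all other edges. The node weights satisfy $a_+/a_-=3^{-d}$ at the center, and $a_+=a_-=1/2$ elsewhere. The interpolated edge weights are $1+zt_exy$.

We check that this tree is zero-free in $U$. Take a path whose interior nodes are free and different from the center, and whose endpoints have colors $x$ and $y$. Summing over the interior gives $1+xy\prod_e(zt_e)$, which does not vanish in $U$. A path that ends in a free leaf contributes one. So under any pinning, $Z_\eta$ is a product of non-vanishing factors and, if the center is free, one more factor
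\[
a_-\prod_{l=1}^d(1-y_l)+a_+\prod_{l=1}^d(1+y_l).
\]
Each $y_l$ is either $0$ or of the form $\pm\frac12(z/\kappa)^k$ with $k\ge1$. In $U$ we have $|y_l|<1/2$, and so $|1+y_l|<3|1-y_l|$. The second term is therefore smaller in modulus than the first, and the factor does not vanish. Disjoint unions of such trees and of isolated nodes are zero-free in $U$ as well.

Take $s$ disjoint copies of the tree, and let $S$ be the set of centers. Pin all of $\partial B(S,R)$ to $+1$, or all of it to $-1$. The colors of the centers are then independent, and each is $+1$ with odds $3^{-d}e^{\pm h}$, where
\[
h=d\log\frac{1+\kappa^{-R}/2}{1-\kappa^{-R}/2}\ge d\kappa^{-R}.
\]

(a) Let $s=3^d$. The probability that all centers have color $-1$ is $\varphi(\pm h)$, where $\varphi(x)=(1+e^x/s)^{-s}$. This function is decreasing, and for $x\in[-1,0]$,
\[
-\varphi'(x)=e^x(1+e^x/s)^{-s-1}\ge\exp(x-2e^x)\ge e^{-2}>1/8 .
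\]
Hence $\varphi(-h)-\varphi(h)\ge\frac18\min\{1,h\}$.

(b) Let $d=1$, so that $h\le\log3$. The two laws on $S$ are those of $s$ independent coins with biases $p_\pm=e^{\pm h}/(3+e^{\pm h})\in[1/10,1/2]$, and $p_+-p_-\ge\kappa^{-R}/6$. By the standard bound for distinguishing two coins with biases in this range, their total variation distance is at least an absolute constant times $\min\{1,\sqrt s\,(p_+-p_-)\}$.

(c) Apply (a) with $d=\lfloor\frac12\log_3n\rfloor$. For large $n$ the forest has $3^d(dR+1)\le n$ nodes, and we add isolated nodes to reach $n$. Finally, $d\kappa^{-R}\ge d(\log n)^{\epsilon-1}\ge1$ for large $n$.
\end{proof}

The last proof uses the argument by which Nisan and Szegedy~\cite{NS94} bound the block sensitivity of a Boolean function in terms of its degree.

\begin{proof}[Proof of Theorem~\ref{thm:sum}]
Consider functions of a pinning $\tau$ that leaves $v$ free. Call such a function \emph{$k$-local} if it is a sum of terms each depending on the states of at most $k$ nodes of $B(v,k)$. Call a power series \emph{local} if its $k$-th coefficient is $k$-local for every $k$. The product of a $k$-local and a $k'$-local function is $(k+k')$-local. So local series are closed under sums, products, exponentials, and the substitution $z=\psi(\zeta)$.

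The series $\log Q^\tau_{v,i}$ is local by Lemma~\ref{lem:local}. The polynomial $c^\tau_{v,i}$ is local too. It is a constant times a product of factors $1+zb_u$, one for each neighbor $u$ of $v$, where $b_u$ depends only on the state of $u$. Hence
\[
P^\tau_{v,i}(\psi(\zeta))=\sum_{k\ge0}\alpha_k(\tau)\zeta^k
\]
is local. Cauchy's estimate gives $|\alpha_k(\tau)|\le Mt_2^{-k}$, with $M$ and $t_2$ as in Section~\ref{sec:proof}. Also $\mu_\tau(v,i)=\sum_k\re\alpha_k(\tau)\,\theta_U^k$.

For $x\in\{0,1\}^N$, let $\eta^x$ agree with $\eta_l$ on $V_l$ whenever $x_l=1$, and with $\eta$ elsewhere. Since the sets $V_l$ are disjoint, $\re\alpha_k(\eta^x)$ is given by a multilinear polynomial $F_k(x)$ of degree at most $k$. It is constant if $k<R$. By multilinearity, $|F_k|\le Mt_2^{-k}$ on all of $[0,1]^N$.

Fix $I\subset[N]$ and let $\mathbf 1_I$ be its indicator vector. Markov's inequality states that a real polynomial $f$ of degree at most $k$ satisfies $|f'(0)|\le2k^2\max_{[0,1]}|f|$. Applied to $f(t)=F_k(t\mathbf 1_I)$, it gives
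\[
\Big|\sum_{l\in I}\big(\re\alpha_k(\eta_l)-\re\alpha_k(\eta)\big)\Big|\le2k^2Mt_2^{-k},
\]
and the left-hand side vanishes for $k<R$. Since $\theta_U/t_2<\theta$, we conclude that
\[
\Big|\sum_{l\in I}\big(\mu_{\eta_l}(v,i)-\mu_\eta(v,i)\big)\Big|\le2M\sum_{k\ge R}k^2(\theta_U/t_2)^k\le C\theta^R .
\]
Apply this to the set of indices with a positive difference, and then to its complement.
\end{proof}

\end{document}
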